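# Exact Average Consensus With Short Messages Needs Nearly Twice the Diameter on Some Loopy Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—On an acyclic graph of diameter $d$, exact average consensus takes $d$ iterations with two numbers per message. On a loopy graph, a spanning tree gives at most $2d$ iterations. This paper shows that the factor of two is unavoidable in the worst case. For every $d\ge3$ and all large $n$, we construct an $n$-node graph of diameter at most $d$ on which finishing within $2d-5$ iterations requires messages of $n^{c}$ numbers, where $c>0$ depends only on $d$. The bound covers randomized algorithms with finite-alphabet messages, and deterministic algorithms with real messages and locally differentiable rules. It holds even if every node knows the graph and has unlimited memory and computing power. For every fixed $\delta>0$, a polynomial bound also holds for $(2-\delta)d$ iterations on some graphs of maximum degree three. Finally, we locate a threshold near $3d/2$ iterations. For fixed $d=5,9,13,\ldots$, the worst-case message length falls there from $n$ to at most $\sqrt n$, up to logarithmic factors.**

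***Index Terms*—Average consensus, communication complexity, distributed algorithms, finite-time convergence, lower bounds.**

## I. Introduction

AVERAGE consensus is a basic step in distributed estimation, optimization, and learning. Each node of a network holds a number, and all nodes must learn the average by exchanging messages with their neighbors. Applications often repeat this step many times on one network. It is therefore important to know how few iterations it can take when the algorithm is designed for that network.

The graph Laplacian approach [1] generally converges only asymptotically. Message passing in the style of belief propagation is exact on trees [2], [3]. Xie *et al.* [3] give such an algorithm for weighted averages. It sends two numbers per message and finishes in $d$ iterations, where $d$ is the diameter. They observe that no algorithm can be faster. For loopy graphs they offer two remedies. One solves a relaxed problem asymptotically. The other runs the tree algorithm on a spanning tree, which is exact but may take $2d$ iterations. This leaves open whether the delay is caused by the loops or by the decision to remove them.

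There are reasons to hope for $d$ iterations on every graph. The maximum of the inputs can be computed in that time with one number per message. So can the average, if messages may list all $n$ inputs. Georgopoulos [4] conjectured that $d$ linear iterations with one scalar state per node always suffice. Hendrickx *et al.* [5] refuted this with a graph of diameter two that needs three such iterations. However, this obstruction disappears when a node may send different messages to different neighbors, as in [3]. Faber [6] showed that two iterations then suffice on every graph of diameter two. To our knowledge, no lower bound above $d$ has been published for general algorithms with such messages on a known undirected graph.

Related lower bounds concern other sources of difficulty. They treat noisy channels [7], directed networks of unknown topology [8], or throughput without a deadline [9]. Ratios between $3/2$ and $2$ also occur in the hardness of approximating the diameter [10]–[12]. There the task is to learn a property of the graph, so those bounds say nothing once the graph is known.

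In this paper, we determine the worst-case time of exact average consensus with short messages to within four iterations: it lies between $2d-4$ and $2d$. Here $d\ge3$ is fixed, $n$ is large, and "short" means $n^{o(1)}$ numbers. The algorithm may be nonlinear, time-varying, and designed with full knowledge of the graph. With finite-alphabet messages it may also be randomized. With real messages we require local differentiability, which prevents one real number from encoding many. Thus the spanning-tree remedy of [3] is optimal in the worst case, up to an additive constant.

The proof has two parts. The first is an information inequality that turns a condition on short walks into a bound on message length. The second is a layered graph that satisfies this condition for walks of almost twice its diameter.

We also extend the bound to graphs of maximum degree three, and identify the finite commutative aggregation rules that suffer the same delay. Lastly, we show how much time polynomially long messages can save.

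Section II specifies the model, and Section III proves the information inequality. Section IV proves the main theorem. Section V gives its extensions. Section VI studies longer messages, and Section VII concludes.

## II. Problem Description

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a connected undirected graph with $n\ge2$ nodes and diameter $d$. Node $i$ has neighbor set $\mathcal N_i$, input $y_i$, and weight $w_i>0$. Every node must compute $\sum_i w_iy_i/\sum_i w_i$. For lower bounds we take all $w_i=1$. Since $n$ is known, the task is then to compute $\sum_i y_i$.

In iteration $t=1,\ldots,T$, node $i$ sends a message $x_{i\to j}(t)$ to each $j\in\mathcal N_i$. The message is a function of $y_i$ and of all messages that $i$ received in earlier iterations. After iteration $T$, each node computes an output from its input and its received messages. All these functions may depend on the graph, the nodes involved, and $t$.

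An *algorithm with bandwidth $B$* is of one of the following two kinds.

1) *Digital:* For some integer $q\ge2$, the inputs lie in $\{0,\ldots,q-1\}$, and each message consists of $B$ symbols from this set. The nodes may share a random seed. For every input vector, each node outputs the correct sum with probability at least $2/3$. Our lower bounds use only correctness modulo $q$.

2) *Analog:* The inputs lie in $\mathbb R$, the messages lie in $\mathbb R^B$, and the rules are deterministic. The outputs are correct in a neighborhood of some input vector $y^\star$. All message and output functions are differentiable at the arguments they receive on input $y^\star$.

The analog class covers algorithms made of finitely many arithmetic operations and comparisons. Indeed, the outcomes of the comparisons are constant on some open set of inputs, and can be fixed to those values.

Following the idea of Abelson [13], we replace every function in an analog algorithm by its derivative. By the chain rule, this gives a *linear* algorithm with the same $T$ and $B$ that is correct on all inputs. From now on, analog algorithms are taken to be linear.

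We compare against two results from [3]. First, exact consensus needs at least $d$ iterations [3, Lemma 1]. Second, on a tree it is achieved in a number of iterations equal to the diameter, with two numbers per message [3, Theorem 1]. That algorithm uses $O(|\mathcal N_i|)$ storage and $O(|\mathcal N_i|)$ operations per iteration at node $i$.

A breadth-first spanning tree has diameter at most $2d$. Hence $2d$ iterations suffice on every graph once the tree is chosen. In the digital model one sends partial sums along the tree, and each occupies $O(\log n)$ symbols.

## III. Information Inequality for Average Consensus

In this section, we give a condition on the walks of a graph that forces long messages. Walks may repeat nodes and edges.

### A. Separated Graphs

A *label* is a string in $\{0,1\}^b$. Divide the $b$ positions into consecutive nonempty blocks $I_1,\ldots,I_K$. Let $\Delta(\alpha,\beta)$ be the index of the last block in which labels $\alpha$ and $\beta$ differ, with $\Delta(\alpha,\alpha)=0$.

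Suppose $\mathcal G$ has a *source* $u_\alpha$ and a *sink* $v_\alpha$ for each label $\alpha$, and all these nodes are distinct. Suppose also that each edge has a *level* in $\{0,\ldots,K\}$. Write $\mathcal E_\ell$ for the set of edges of level at most $\ell$. The level of a walk is the least level of its edges.

We call $\mathcal G$ *$T$-separated* if, for all $\alpha$ and $\beta$, no walk of length at most $T$ from $u_\alpha$ to $v_\beta$ has level $\Delta(\alpha,\beta)$.

*Lemma 1:* If an algorithm with bandwidth $B$ finishes in $T$ iterations on a $T$-separated graph, then

$$\sum_{\ell=1}^{K}\frac{1+2TB\,|\mathcal E_{\ell-1}|}{2^{|I_\ell|}}\ \ge\ \frac{2}{25}. \tag{1}$$

The proof removes one level at a time. Each step uses the superadditivity of information about independent variables, as in direct-sum arguments [14]. The nested structure resembles round elimination [15].

*Proof:* Give $u_\alpha$ the input $Y_\alpha$, give all other nodes the input zero, and put $S=\sum_\alpha Y_\alpha$.

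In the digital case, take the $Y_\alpha$ independent and uniform, and reduce $S$ modulo $q$. Let $H$ denote entropy to base $q$, conditioned on the seed. In the analog case, every quantity is a collection of linear forms in the $Y_\alpha$, and we let $H$ denote the dimension of their span. In both cases, set

$$H(A\mid C)=H(A,C)-H(C),\qquad I(A;A'\mid C)=H(A\mid C)-H(A\mid A',C).$$

Both versions of $H$ are monotone and submodular, so the usual Shannon inequalities apply. In both, the $Y_\alpha$ are independent, $H(S)=1$, and each message has $H$-value at most $B$.

Fix a label $\beta$. Let $M_\ell$ consist of the messages $x_{i\to j}(t)$ such that $(i,j)\in\mathcal E_\ell$ and some walk of length at most $T-t$ leads from $j$ to $v_\beta$ while avoiding $\mathcal E_\ell$. A walk of length zero is allowed. Define

$$Z_\ell=(Y_\alpha:\Delta(\alpha,\beta)>\ell),\qquad X_\ell=(Y_\alpha:\Delta(\alpha,\beta)<\ell),$$

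$$D_\ell(\beta)=H(S\mid M_\ell,Z_\ell).$$

*Step 1 (the extreme levels):* The collection $M_K$ consists of all messages received by $v_\beta$. Thus $D_K(\beta)=0$ in the analog case. In the digital case, Fano's inequality [16] gives

$$D_K(\beta)\le\frac{h_2(1/3)+\frac13\log_2(q-1)}{\log_2q}\le\frac{23}{25}, \tag{2}$$

where $h_2$ is the binary entropy function.

If $Y_\beta$ could influence a message in $M_0$, there would be a walk of level zero and length at most $T$ from $u_\beta$ to $v_\beta$. Separation excludes this. So $M_0$ is determined by $Z_0$, which contains every source input except $Y_\beta$. Consequently,

$$D_0(\beta)=H(S\mid Z_0)=1. \tag{3}$$

*Step 2 (tracing messages backward):* For $\ell\ge1$, we claim that

$$H(M_\ell\mid M_{\ell-1},Z_\ell,X_\ell)=0. \tag{4}$$

Start with a message in $M_\ell$. Repeatedly replace each message by the arguments from which it was computed, stopping at messages sent over $\mathcal E_{\ell-1}$.

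By induction, the edge of every message $x_{i\to j}(t)$ that we meet is the first step of a walk to $v_\beta$ with three properties. The walk has length at most $T-t+1$, it uses an edge of $\mathcal E_\ell$, and it avoids $\mathcal E_{\ell-1}$ after its first step.

If $(i,j)\in\mathcal E_{\ell-1}$, the message therefore belongs to $M_{\ell-1}$. Otherwise the walk has level exactly $\ell$. In that case, if $i=u_\alpha$, separation gives $\Delta(\alpha,\beta)\ne\ell$, so $Y_\alpha$ belongs to $Z_\ell$ or $X_\ell$. This proves (4).

*Step 3 (removing one level):* Let $W$ consist of all messages sent over $\mathcal E_{\ell-1}$. It contains $M_{\ell-1}$ and does not depend on $\beta$. Using $Z_\ell\subseteq Z_{\ell-1}$ and then (4), we obtain

$$\begin{aligned}
D_{\ell-1}(\beta)&\le H(S\mid M_{\ell-1},Z_\ell)\\
&=H(S\mid M_{\ell-1},Z_\ell,X_\ell)+I(S;X_\ell\mid M_{\ell-1},Z_\ell)\\
&\le D_\ell(\beta)+I(S,W;X_\ell\mid Z_\ell).
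\end{aligned} \tag{5}$$

Now let block $\ell$ of $\beta$ run through its $2^{|I_\ell|}$ values, with the other blocks fixed. The collection $Z_\ell$ stays the same. The resulting collections $X_\ell^{(a)}$ are disjoint from one another and from $Z_\ell$, so they are independent given $Z_\ell$. Hence

$$\begin{aligned}
\sum_a I(S,W;X_\ell^{(a)}\mid Z_\ell)&\le I\big(S,W;(X_\ell^{(a)})_a\mid Z_\ell\big)\\
&\le H(S,W)\le1+2TB|\mathcal E_{\ell-1}|.
\end{aligned}$$

By (5), the average of $D_{\ell-1}(\beta)-D_\ell(\beta)$ over all $\beta$ is at most the $\ell$th term in (1). Summing over $\ell$ and using (2) and (3) completes the proof. ■

### B. Example With One Block

The following graph adapts the stretched bit gadget of Abboud *et al.* [10]. Fixed paths take the place of their input-dependent edges.

*Example 1:* Let $K=1$ and $P\ge1$. Build a graph from the following internally disjoint paths.

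1) For each $\alpha$, join $u_\alpha$ to a new node $u'_\alpha$, and $v_\alpha$ to a new node $v'_\alpha$, by paths of length $P$. Join $u'_\alpha$ to $v'_\alpha$ by a path of length $2P+1$.
2) For each position $i$ and bit $\sigma$, create an edge called a *bridge*. Use paths of length $P$ to join one end to all $u'_\alpha$ with $\alpha_i=\sigma$, and the other end to all $v'_\beta$ with $\beta_i\ne\sigma$.
3) Join one further node to all $u'_\alpha$, and another to all $v'_\alpha$, by paths of length $P$.

The $2b$ bridges have level zero, and the other edges have level one. Any two primed nodes are within distance $2P+1$, and every node is within distance $P$ of a primed node. Sources and sinks are at distance $4P+1$, so $d=4P+1$.

This graph is $6P$-separated. To see this, cut a walk of length at most $6P$ from $u_\alpha$ to $v_\beta$ at its visits to primed nodes. The first and last pieces each have length at least $P$ and use no bridge.

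Call a middle piece *long* if it has distinct endpoints or uses a bridge. A long piece has length at least $2P$. Some piece goes from a node $u'$ to a node $v'$, and it has length at least $2P+1$. It is therefore the only long piece, so it goes from $u'_\alpha$ to $v'_\beta$. If $\alpha\ne\beta$, it must use a bridge. If $\alpha=\beta$, it cannot, because no bridge is joined to both $u'_\alpha$ and $v'_\alpha$.

## IV. Lower Bound for Loopy Graphs

We now state the main result.

*Theorem 1:* For every integer $d\ge3$, there are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$, there is a connected $n$-node graph of diameter at most $d$ on which every digital or analog algorithm that finishes within $2d-5$ iterations has bandwidth

$$B\ge n^{c}.$$

The difficulty is that every pair of nodes must be close, including nodes inside the paths that we add. Each new path can create short walks from sources to sinks. We handle this in stages. Each stage connects all pairs of nodes created by the preceding stage, using lower levels that are chosen to preserve separation.

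### A. Graph Construction

Put

$$h=d-2,\qquad m=2^h,\qquad \omega=4^h,\qquad K=h\omega+1.$$

Let $s$ be a large integer. Write $J_\ell=I_1\cup\cdots\cup I_\ell$ and $b_\ell=|J_\ell|$, with $J_0=\emptyset$. Choose the block lengths recursively by

$$|I_\ell|=m\,b_{\ell-1}+2s. \tag{6}$$

For fixed $d$, the label length $b=b_K$ is proportional to $s$. For a set $\Lambda$ of labels and a set $J$ of positions, $\Lambda[J]$ denotes the set of restrictions of those labels to $J$.

The graph has *layers* $\mathcal V_h,\ldots,\mathcal V_0$, created in this order. An edge between their nodes lies within one layer or joins consecutive layers. A walk in the layers is *descending* if its layer index never increases. For $p\in\mathcal V_e$, define:

- $\Lambda(p)$, the set of labels $\alpha$ for which a descending walk leads from $u_\alpha$ or $v_\alpha$ to $p$;
- $f(p)$, the least length of a descending walk from a source to $p$;
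- $g(p)$, the least length of a descending walk from a sink to $p$.

Values of $f$ and $g$ above $2h$, including infinity, are replaced by $2h$. These three quantities depend only on $\mathcal V_h,\ldots,\mathcal V_e$, so later stages do not change them.

**Algorithm 1** Construction of the Layered Graph

**Initialization:** Let $\mathcal V_h$ consist of all sources and sinks, with no edges.

**Main loop:** For stages $e=h,h-1,\ldots,1$, do the following.

1) For each ordered pair $(p,p')\in\mathcal V_e^2$, including $p=p'$, form a set $Q$ of positions. Whenever $\alpha\in\Lambda(p)$ and $\beta\in\Lambda(p')$ differ on $J_{e\omega}$, put into $Q$ the last position of $J_{e\omega}$ at which they differ.

2) For this pair, choose the least $\ell$ such that

$$(e-1)\omega<\ell\le e\omega,\qquad I_\ell\cap Q=\emptyset. \tag{7}$$

Define the *type* of the pair to be

$$\big(\ell,\ Q,\ \Lambda(p)[J_\ell\cup Q],\ \Lambda(p')[J_\ell\cup Q],\ f(p),\ f(p')\big). \tag{8}$$

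3) For each type that occurs, create one *connector*. It has a new edge of level $\ell$, its *bridge*, with a left end and a right end. Its *left anchors* are the nodes that occur first in a pair of this type, and its *right anchors* are those that occur second. Join each anchor to the corresponding end by a new path of length $\lceil e/2\rceil$, called an *arm*. A node that is an anchor on both sides gets two arms.

4) Let $\mathcal V_{e-1}$ consist of all nodes created in this stage.

**Completion:** Add a *hub* adjacent to all nodes of $\mathcal V_0$, and attach any desired number of leaves to it. Give level $K$ to every edge that is not a bridge.

Each connected component of the graph induced on $\mathcal V_{e-1}$ is one connector with its anchors removed. In particular, every set $\Lambda(p)$ is nonempty.

### B. Properties of the Graph

*Lemma 2:* For every $p\in\mathcal V_e$,

$$\big|\Lambda(p)[J_{e\omega}]\big|\le2^{h-e}. \tag{9}$$

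Moreover, $|Q|<\omega$ for every pair, so a level satisfying (7) always exists.

*Proof:* For $e=h$, the set $\Lambda(p)$ has one element. Suppose (9) holds for some $e\ge1$. Then $|Q|\le4^{h-e}<\omega$, so one of the $\omega$ blocks in (7) misses $Q$.

Let $z\in\mathcal V_{e-1}$ lie in a connector whose bridge has level $\ell$. Every label in $\Lambda(z)$ belongs to $\Lambda(p)$ for some anchor $p$ of this connector. By (8), all anchors on one side have the same set $\Lambda(p)[J_\ell]$, and it has at most $2^{h-e}$ elements. Since $J_{(e-1)\omega}\subseteq J_\ell$, the two sides together give (9) for $z$. ■

*Lemma 3:* Let $p_1$ and $p_2$ be anchors on opposite sides of a bridge of level $\ell$. Then $\Delta(\alpha,\beta)\ne\ell$ for all $\alpha\in\Lambda(p_1)$ and $\beta\in\Lambda(p_2)$.

*Proof:* Since $\Delta$ is symmetric, we may assume that $p_1$ is on the left. Choose a pair $(p,p')\in\mathcal V_e^2$ of the connector's type. By (8), there are $\alpha'\in\Lambda(p)$ and $\beta'\in\Lambda(p')$ that agree on $J_\ell\cup Q$ with $\alpha$ and $\beta$, respectively.

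Suppose $\Delta(\alpha,\beta)=\ell$. Then $\alpha'$ and $\beta'$ differ in $I_\ell$. Their last differing position in $J_{e\omega}$ belongs to $Q$. Since $Q$ misses $I_\ell$, this position lies in a later block. The labels $\alpha$ and $\beta$ also differ there, contradicting $\Delta(\alpha,\beta)=\ell$. ■

The next bound controls walks that enter and leave a connector on the same side.

*Lemma 4:* Every $p\in\mathcal V_e$ satisfies

$$f(p)+g(p)\ge2h-e. \tag{10}$$

*Proof:* On $\mathcal V_h$, one of $f$ and $g$ equals $2h$. Assume (10) on $\mathcal V_e$, and take $z\in\mathcal V_{e-1}$. We may suppose that $f(z),g(z)<2h$.

Choose shortest descending walks to $z$ from a source and from a sink. They leave $\mathcal V_e$ at anchors $p_1$ and $p_2$ of the connector containing $z$, and then take $a_1,a_2\ge1$ further steps. Thus

$$f(z)+g(z)\ge f(p_1)+g(p_2)+a_1+a_2.$$

If the walks enter by arms on the same side, then $f(p_1)=f(p_2)$ by (8). Applying (10) to $p_2$, the right side is at least $2h-e+2$.

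If they enter on opposite sides, then $a_1+a_2\ge2\lceil e/2\rceil+1\ge e+1$. Also $f(p_1),g(p_2)\ge h-e$, because a step descends at most one layer. The right side is then at least $2h-e+1$. ■

*Lemma 5:* The graph has diameter at most $h+2$ and is $(2h-1)$-separated.

*Proof:* For $e\ge1$, every node of $\mathcal V_e$ is an anchor, so it has a neighbor in $\mathcal V_{e-1}$. Any two nodes of $\mathcal V_e$ are within distance $2\lceil e/2\rceil+1\le e+2$ through their connector. Any two nodes of $\mathcal V_0$ are within distance two through the hub.

Nodes in $\mathcal V_e$ and $\mathcal V_{e'}$, with $e\ge e'$, are therefore within distance $(e-e')+(e'+2)\le h+2$. The hub is within distance $h+1$ of every node, so its leaves also satisfy the diameter bound.

To prove separation, consider a walk of length less than $2h$ from $u_\alpha$ to $v_\beta$. It cannot reach $\mathcal V_0$, so it avoids the hub.

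*Step 1 (simplifying the walk):* An *excursion from $\mathcal V_e$* is a part of the walk that steps from $\mathcal V_e$ down to $\mathcal V_{e-1}$, takes zero or more steps in that layer, and steps back up. It lies in a single connector.

An excursion that reaches neither end of the bridge stays in one arm and returns to its starting anchor. Deleting it shortens the walk and leaves its level unchanged. Repeat such deletions until none is possible. Every remaining excursion from $\mathcal V_e$ then has length at least $2\lceil e/2\rceil\ge e$.

*Step 2 (there is exactly one excursion):* The walk leaves $\mathcal V_h$ and returns, so it has an excursion. An excursion from $\mathcal V_e$ ends at least $(h-e)+e=h$ steps after the walk starts. By symmetry, it starts at least $h$ steps before the walk ends. Different excursions share no step, so two of them would force length at least $2h$.

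Let the unique excursion go from $p_1\in\mathcal V_e$ to $p_2\in\mathcal V_e$. An upward step before it, or a downward step after it, would create another excursion. Hence the part from $u_\alpha$ to $p_1$ is descending, and so is the reversed part from $v_\beta$ to $p_2$. In particular, $\alpha\in\Lambda(p_1)$ and $\beta\in\Lambda(p_2)$.

*Step 3 (finding the level):* Suppose the excursion enters and leaves by arms on the same side. Then $f(p_1)=f(p_2)$, and Lemma 4 shows that the walk has length at least

$$f(p_1)+e+g(p_2)=f(p_2)+g(p_2)+e\ge2h.$$

This is impossible. So the excursion uses opposite sides and crosses the bridge, whose level $\ell$ is at most $e\omega$.

Every other bridge on the walk lies in a layer of index at least $e$. It was created at a stage greater than $e$, so its level exceeds $e\omega$. The walk therefore has level $\ell$, and Lemma 3 gives $\ell\ne\Delta(\alpha,\beta)$. ■

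### C. Complexity Analysis

It remains to count the bridges and the nodes. The constants $C_1$ and $C_2$ below depend only on $d$.

*Proof of Theorem 1:* We count the types (8) with a given level $j$. There are at most $(b+1)^\omega$ choices for $Q$, and $(2h+1)^2$ choices for the two values of $f$.

By Lemma 2, each of the two restricted label sets contains between one and $m/2$ strings. These strings have a common length of at most $b_j+\omega$. The two sets can therefore be chosen in at most $2^{m(b_j+\omega)}$ ways. Summing over $j\le\ell$ and using $b=O(s)$ gives

$$|\mathcal E_\ell|\le C_1s^\omega\,2^{mb_\ell},\qquad 0\le\ell<K. \tag{11}$$

By Lemma 5, we may apply Lemma 1 with $T=2h-1=2d-5$. Substituting (6) and (11) into (1) yields

$$\frac2{25}\le K\big(1+4hC_1s^\omega B\big)2^{-2s}.$$

Thus $B\ge2^s$ when $s$ is large.

Stage $e$ creates at most $2|\mathcal V_e|^2$ arms, so $|\mathcal V_{e-1}|\le(e+1)|\mathcal V_e|^2$. Since $|\mathcal V_h|=2^{b+1}$ and there are $h$ stages, the graph has at most $2^{C_2s}$ nodes before leaves are added.

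Given a large $n$, take $s=\lfloor(\log_2n)/C_2\rfloor$ and add leaves until there are exactly $n$ nodes. Then $B\ge2^s\ge n^{1/(2C_2)}$. ■

*Remark 1:* The proof restricts only the messages on bridges. All other edges may carry messages of unlimited length. The constants are also independent of $q$, so the bound holds at every input precision. The exponent $c$ given by the proof is very small, and we have not optimized it.

## V. Extensions of the Lower Bound

### A. Graphs of Maximum Degree Three

The graphs above have nodes of large degree. Sparse graphs of logarithmic diameter show the same behavior.

*Theorem 2:* For every $0<\delta<1$, there are $c>0$ and arbitrarily large graphs of maximum degree three and diameter $d=O_\delta(\log n)$ with the following property. Every digital or analog algorithm that finishes within $(2-\delta)d$ iterations has bandwidth at least $n^c$.

*Proof:* Put $D=\lceil11/\delta\rceil$. Take a graph $\mathcal G$ from Theorem 1 with $N$ nodes, diameter at most $D$, and exponent $c_0$. Set $\lambda=\lceil\log_2N\rceil$ and $P=2D\lambda$.

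Replace each node $i$ by a binary tree of depth at most $\lambda$, with one leaf for each incident edge. Replace each edge by a path of length $P$ between the corresponding leaves. The new graph has maximum degree three, and $N\le n\le N^3$ for large $N$.

Every node is within distance $P/2+\lambda$ of a root, and any two roots are within distance $D(P+2\lambda)$. Hence

$$d\le(D+1)(P+2\lambda)\le(D+3)P.$$

Suppose the new graph has an algorithm with bandwidth $B$ and $T\le(2-\delta)d$ iterations. We simulate it on $\mathcal G$. Place $y_i$ at the root of tree $i$, and place zero at all other nodes. We maintain the following property: after $r$ iterations on $\mathcal G$, node $i$ knows all messages received in its tree through simulated iteration $(r+1)P-1$.

For $r=0$ this holds because no other input can reach the tree by then. In iteration $r\ge1$, node $j$ sends its neighbor $i$ the $P$ messages that tree $j$ puts into their path during simulated iterations $(r-1)P+1,\ldots,rP$. It knows these by the property for $r-1$. Later messages from tree $j$ cannot affect tree $i$ before iteration $(r+1)P$. Since the path nodes have known inputs, node $i$ can now compute everything required.

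The simulation has bandwidth $PB$, and its number of iterations is

$$\lfloor T/P\rfloor\le(2-\delta)(D+3)\le2D-5.$$

Theorem 1 gives $B\ge N^{c_0}/P\ge n^{c_0/4}$ for large $N$. ■

*Remark 2:* On these graphs, the $O(|\mathcal N_i|)$ computation constraint of [3] permits only $O(1)$ numbers per message. Among digital and analog algorithms obeying that constraint, the best worst-case ratio of running time to diameter is therefore exactly two, when preprocessing is not counted.

### B. Approximate Consensus

For inputs in $\{0,1\}$, an estimate of the average with error less than $1/(2n)$ determines the sum by rounding. Theorems 1 and 2 thus apply to digital algorithms that attain this accuracy at each node with probability at least $2/3$.

They do not extend to constant accuracy. Using the shared seed, the nodes can sample $O(\varepsilon^{-2})$ inputs and flood them. This gives error at most $\varepsilon$ with probability at least $2/3$ in $d$ iterations.

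### C. Other Aggregation Rules

Let $\mathcal A$ be a fixed finite commutative monoid, that is, a finite set with an associative and commutative addition and a zero. Suppose each node holds an element of $\mathcal A$ and must learn the total. Examples include the maximum, counting up to a fixed threshold, and parity. By a subgroup of $\mathcal A$ we mean any subset that forms a group under the addition.

*Corollary 1:* If $\mathcal A$ has no nontrivial subgroup, the total can be computed on every graph in $d$ iterations with $O(\log n)$-bit messages. Otherwise, on the graphs of Theorem 1, finishing within $2d-5$ iterations requires messages of $\Omega(n^c)$ bits, even if each node may err with probability $1/3$.

*Proof:* The multiples of an element $a$ eventually run through a cycle, and this cycle is a subgroup. In the first case, there is therefore an integer $\tau$ with $\tau a=(\tau+1)a$ for every $a$. The total depends only on the number of copies of each element, capped at $\tau$.

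For each $a$, let every node forward the $\tau$ smallest identifiers it has seen among nodes holding $a$, or all of them if there are fewer. After $t$ iterations, its list is correct for the nodes within distance $t$. After $d$ iterations, it knows all the capped counts.

In the second case, restrict the inputs to a cyclic subgroup of order $q\ge2$. The task becomes summation modulo $q$, to which the proof of Theorem 1 applies. ■

## VI. Average Consensus With Longer Messages

We now show that polynomially long messages do save a constant fraction of the time. The method is to collect the inputs at several centers and flood their partial sums. The choice of centers adapts the sampling arguments for diameter approximation of Aingworth *et al.* [17] and Cairo *et al.* [18].

*Theorem 3:* For every connected graph and every integer $j\ge0$, there is a deterministic algorithm, designed for that graph, that computes the exact weighted average in

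$$2d-\lfloor d/2^j\rfloor$$

iterations. Each message contains at most $1+n^{1/(j+1)}\ln n$ pairs of partial sums.

*Proof:* Put $r=\lfloor d/2^j\rfloor$, $\kappa=n^{1/(j+1)}$, and $\rho_i=(2^i-1)r$. Let $\mu_i$ be the least size of a ball of radius $\rho_i$. Since $\mu_0=1$ and $\mu_{j+1}\le n$, some $i\le j$ satisfies $\mu_{i+1}\le\kappa\mu_i$.

Take a smallest ball $\mathcal W$ of radius $\rho_{i+1}=2\rho_i+r$, with center $p$. For each node $z$ within distance $\rho_i+r$ of $p$, the ball of radius $\rho_i$ around $z$ lies in $\mathcal W$ and has at least $|\mathcal W|/\kappa$ nodes. A sample of $\lfloor\kappa\ln n\rfloor+1$ independent uniform nodes of $\mathcal W$ misses this ball with probability less than $1/n$. Hence some set $\mathcal U$ of at most that size meets all these balls.

We have $\rho_i+r=2^ir\le d$. Following a shortest path from $p$ shows that every node is within distance $d-\rho_i-r$ of some such $z$. It is therefore within distance $d-r$ of $\mathcal U$.

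Take a breadth-first forest rooted at $\mathcal U$. In $d-r$ iterations, each root collects the sum of the weights and the weighted sum of the inputs in its tree. Flooding these $|\mathcal U|$ pairs takes $d$ more iterations. ■

Thus the exponent in Theorem 2 must tend to zero with $\delta$. Taking $j=1$ gives $\lceil3d/2\rceil$ iterations with $O(\sqrt n\log n)$ partial sums per message. Saving two more iterations can require almost as much bandwidth as flooding every input.

*Theorem 4:* For every $d=4P+1$ with $P\ge1$, there are arbitrarily large graphs of diameter $d$ on which every digital or analog algorithm that finishes within $\lceil3d/2\rceil-2$ iterations has bandwidth

$$B=\Omega\!\left(\frac{n}{d^2\log^2n}\right).$$

*Proof:* The graph of Example 1 has $n=\Theta(Pb2^b)$ nodes and $|\mathcal E_0|=2b$. It is $T$-separated for $T=6P=\lceil3d/2\rceil-2$. Lemma 1 gives $1+24PbB\ge(2/25)2^b$. For large $b$, it follows that $B=\Omega(2^b/(Pb))=\Omega(n/(P^2b^2))$. Finally, $P\le d$ and $b\le\log_2n$. ■

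## VII. Conclusion

We have shown that loops can nearly double the time needed for exact average consensus with short messages. For fixed $d\ge3$ and large networks, the worst-case time of digital and locally differentiable analog algorithms lies between $2d-4$ and $2d$, even when the graph is known. The ratio two persists on graphs of maximum degree three. In this worst-case sense, no such algorithm improves substantially on a spanning tree.

Two questions remain open here. The first is the best bandwidth exponent for deadlines between $3d/2$ and $2d$, where our upper and lower exponents are far apart. The second concerns an unknown graph with node identifiers. Building a tree, collecting the inputs, and distributing the result then takes about $3d$ iterations, and we do not know whether the additional $d$ is necessary.
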